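# Exponential approximation rates and exact representation for a continuous neural network based on a nonlinear diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda showed that a neural network governed by a nonlinear diffusion equation, with a non-polynomial Lipschitz activation function, approximates every continuous function on a compact subset of $\mathbb R^J$. Under the same assumptions, we estimate from both sides how large the weights must be.

If the weights have $L_2$ norm at most $n$, the error decays exponentially in $n$ if and only if the target is Hölder continuous. On the Hölder ball of order $r<J/2$, accuracy $\varepsilon$ requires a norm of exact order $\log(1/\varepsilon)$. The leading constant lies between $(\frac{J}{2r}-1)/(L\sqrt T)$ and $(\frac{J+5}{2r}-1)/(L\sqrt T)$, where $L$ is the Lipschitz constant of the activation and $T$ is the depth. Targets of order $r>(J+5)/2$ are represented without error. We also treat the vanishing diffusion limit. For the logistic activation, the weights can be chosen independently of the small diffusion coefficient $\nu$. For ReLU and $\tanh$, and targets that do not vanish at the origin, their least norm is asymptotic to $\log(1/\nu)/(4L\sqrt T)$.

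**Mathematics Subject Classification:** 35Q93; 41A25; 68T07

**Keywords:** Universal approximation theorem; Nonlinear diffusion equation; Cost of control; Ridgelet transform; Vanishing diffusion limit

## 1 Introduction

A deep neural network can be regarded as a controlled dynamical system in which time stands for depth. Honda [8] studied a model in which the width is continuous as well. Its state solves a heat equation on an interval, and the weights enter through an integral operator inside the activation function. The main theorem of [8] says that the outputs of this network are dense in the continuous functions on any compact set.

Density leaves two questions open.

(i) The learnability results of [8] concern networks whose weights are bounded by a number $n$. To use them, one needs to know how the approximation error depends on $n$. Diffusion damps the fine spatial structure that a wide network would use, so one might expect the error to decay slowly.

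(ii) The weights depend on the diffusion coefficient $\nu$. Their behavior as $\nu\to0$ is posed as an open problem in [8, Remarks 5 and 10].

For the first question, we prove direct and converse estimates, which show that the decay is exponential precisely for Hölder targets. For the second, we show that for the usual activation functions the answer depends on whether the activation vanishes at the origin.

Sections 2 and 3 fix the notations and the model. The results are stated in Sect. 4 and compared with earlier work in Sect. 5. Section 6 contains the lemmas from which the direct theorem is derived in Sect. 7. Section 8 proves the lower bounds and treats the limit $\nu\to0$. The last section records what remains open.

## 2 Notations

Let $I=(0,1)$ and $\mathcal H_T=(0,T)\times I\times I$. The inner product and norm of $L_2(I)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\chi_A$ is the indicator function of $A$.

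Throughout, $K\subset\mathbb R^J$ is nonempty and compact. For $F\in C(K)$ we put $\|F\|_K=\sup_K|F|$ and
$$\omega_F(h)=\sup\{|F(\xi)-F(\xi')|:\xi,\xi'\in K,\ |\xi-\xi'|\le h\}.$$
Let $r=k+\gamma$ with an integer $k\ge0$ and $\gamma\in(0,1]$. The Banach space $C^r$ consists of the functions on $\mathbb R^J$ whose derivatives up to order $k$ are bounded, those of order $k$ being $\gamma$-Hölder continuous. Its unit ball is $U^r$. We write $H^s$ for the $L_2$-Sobolev spaces and $\hat f(\omega)=\int f(y)e^{-i\omega\cdot y}\,dy$. We fix an even smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Let
$$e_m(x)=\sqrt2\sin(m\pi x),\qquad \lambda_m=\nu\pi^2m^2,\qquad S(t)e_m=e^{-\lambda_mt}e_m.$$
The Dirichlet heat semigroup $S(t)$ is a positivity preserving contraction on $L_2(I)$. For $\nu>0$ its kernel is dominated by the Gaussian kernel, so Young's inequality gives
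$$\|S(t)f\|\le C(\nu t)^{-1/12}\|f\|_{L_{3/2}(I)}.\tag{2.1}$$

Constants $C$ may depend on the model, on $K$, and on exponents and tolerances that have been fixed. They do not depend on $n$. Except in Sect. 8.2, where a different convention is stated, they do not depend on the target.

## 3 Formulation: the diffusion-based neural network

Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz continuous and not a polynomial, and let $L$ be its least Lipschitz constant. Given $T>0$, put
$$\psi=\phi-\phi(0),\qquad \Lambda=L\sqrt T.$$
An input $\xi\in\mathbb R^J$ is encoded as $u_\xi=\sum_j\xi_j\chi_{I_j}$, where $I_j=((j-1)/J,j/J]$. The network of [8] is
$$u_t-\nu u_{xx}=\phi\Big(\int_Iw_1(t,x,y)u(t,y)\,dy\Big),\qquad u|_{\partial I}=1,\qquad u(0)=u_\xi.\tag{3.1}$$
Its output is $(w_0,u(T;w_1,\xi))$. Note that it has no bias parameter.

Let $W(t)$ be the integral operator with kernel $w_1(t,\cdot,\cdot)$. We use the Duhamel form of (3.1):
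$$u(t)=S(t)u_\xi+v_0(t)+\int_0^tS(t-\tau)\psi\big(W(\tau)u(\tau)\big)\,d\tau,\tag{3.2}$$
where $v_0(t)=1-S(t)1+\phi(0)\int_0^tS(\tau)1\,d\tau$. For $\nu=0$, the operator $S(t)$ is the identity and (3.2) is the equation $u_t=\phi(Wu)$. Set
$$\rho(t)=\int_0^t\|w_1(\tau)\|_{L_2(I\times I)}\,d\tau\le\sqrt T\,\|w_1\|_{L_2(\mathcal H_T)}.$$

**Theorem 1** *For $\nu\ge0$ and $w_1\in L_2(\mathcal H_T)$, equation (3.2) has a unique solution in $C([0,T];L_2(I))$. It satisfies*
$$\|u(t;w_1,\xi)\|\le\Big(|\xi|+\sup_{[0,T]}\|v_0\|\Big)e^{L\rho(t)},\qquad \|u(t;w_1,\xi)-u(t;w_1,\xi')\|\le|\xi-\xi'|e^{L\rho(t)}.\tag{3.3}$$

This is standard (compare [8, Theorems 1 and 2]), and the proof is recalled in the Appendix. The modes $u_m(t)=(u(t),e_m)$ satisfy
$$u_m'=-\lambda_mu_m+(\lambda_m+\phi(0))(1,e_m)+(\psi(Wu),e_m).\tag{3.4}$$

For real $n\ge1$, the hypothesis sets of [8, (8.3)] and the corresponding errors are
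$$\mathscr F(n)=\big\{\xi\mapsto(w_0,u(T;w_1,\xi)):\ \|w_0\|\le n,\ \|w_1\|_{L_2(\mathcal H_T)}\le n\big\},\qquad E_n(F)=\inf_{f\in\mathscr F(n)}\|F-f\|_K.$$
In this notation, [8, Theorem 3] asserts that $E_n(F)\to0$ for every $F\in C(K)$ when $\nu>0$.

## 4 Main results

Put $s_*=(J+5)/2$. If $\psi$ is positively homogeneous, as it is for ReLU, we may take $s_*=(J+3)/2$ instead.

**Theorem 2** *Let $T,\nu>0$, and let $\phi$ be Lipschitz continuous and not a polynomial.*

(i) *If $0<c<\Lambda/s_*$, then every $F\in C(K)$ satisfies*
$$E_n(F)\le\omega_F(e^{-cn})\qquad(n\ge n_0),$$
*where $n_0$ depends on $F$ only through $\|F\|_K$.*

(ii) *If $0<r<s_*$, then, as $n\to\infty$,*
$$\sup_{F\in U^r}E_n(F)\le\exp\Big(-\Big(\frac{r\Lambda}{s_*-r}-o(1)\Big)n\Big).$$

(iii) *If $r>s_*$, there is an $n$ such that every $F\in U^r$ coincides on $K$ with an element of $\mathscr F(n)$.*

*These bounds are attained with $w_0$ a multiple of $\sin(4J\pi x)$ and with $W(t)$ of rank at most two.*

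The converse estimates hold for arbitrary weights.

**Theorem 3** *Under the same assumptions, the following hold.*

(i) *For all $F\in C(K)$, $n\ge1$ and $h>0$, we have $\omega_F(h)\le2E_n(F)+ne^{\Lambda n}h$.*

(ii) *If $K$ has an interior point and $0<r<J/2$, then*
$$\sup_{F\in U^r}E_n(F)\ge\exp\Big(-\Big(\frac{r\Lambda}{J/2-r}+o(1)\Big)n\Big).$$
*Moreover, the functions with $E_n(F)=0$ for some $n$ form a meagre subset of $C^r$.*

**Corollary 1** *A function $F\in C(K)$ is Hölder continuous if and only if $E_n(F)=O(e^{-cn})$ for some $c>0$. Further, let $K$ have an interior point, let $0<r<J/2$, and put $n(\varepsilon)=\inf\{n:\sup_{F\in U^r}E_n(F)\le\varepsilon\}$. Then*
$$\frac J{2r}-1\le\liminf_{\varepsilon\to0}\frac{L\sqrt T\,n(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{L\sqrt T\,n(\varepsilon)}{\log(1/\varepsilon)}\le\frac{J+5}{2r}-1.\tag{4.1}$$

*Proof* Hölder continuity gives exponential decay by Theorem 2(i). For the converse, take $h=e^{-(\Lambda+2c)n}$ in Theorem 3(i). The bounds (4.1) follow from part (ii) of both theorems. □

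*Remark 1* The bounds in (4.1) do not involve $\nu$, and they involve $\phi$ only through $L$. For fixed $r$, their ratio tends to $1$ as $J\to\infty$. For Lipschitz targets and $J=121$, the larger input dimension in the experiments of [8], they are $59.5$ and $62$.

The thresholds in Theorem 2 do depend on $\nu$. The next result describes what happens for a fixed target as $\nu\to0$.

**Theorem 4** *Let $\phi$ be Lipschitz continuous and not a polynomial. Fix $T>0$, $F\in C(K)$ and $\varepsilon>0$.*

(i) *Suppose that $\phi(0)\ne0$ and that $\phi'(0)$ exists and is nonzero. Then there are $\nu_0>0$ and one pair $(w_0,w_1)\in L_2(I)\times L_2(\mathcal H_T)$ whose output is within $\varepsilon$ of $F$ on $K$ for every $\nu\in[0,\nu_0]$.*

(ii) *Suppose that $\phi(0)=0$ and that $L_0=\lim_{z\downarrow0}\phi(z)/z$ exists and is positive. Let $0\in K$ and $\varepsilon<|F(0)|$, and put $n_\nu=\inf\{n:E_n(F)\le\varepsilon\}$. Then*
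$$\frac1{4L\sqrt T}\le\liminf_{\nu\to0}\frac{n_\nu}{\log(1/\nu)}\le\limsup_{\nu\to0}\frac{n_\nu}{\log(1/\nu)}\le\frac1{4L_0\sqrt T}.$$

*Remark 2* Part (i) covers the logistic and softplus functions. For ReLU and $\tanh$ we have $L_0=L=1$, so part (ii) gives $n_\nu\sim\log(1/\nu)/(4\sqrt T)$.

## 5 Comparison with existing works

The closest result is [8, Theorem 3], which is derived from the density theorem of Leshno et al. [12] by discretizing (3.1). It does not relate the accuracy to the size of the weights. Theorem 2(i) contains it, and our proof is independent of both papers.

Universality of finite-dimensional flows was established by Li, Lin and Shen [13] and by Ruiz-Balet and Zuazua [18]. Rates of approximation by flows are studied in [4, 13]. Chen, He and Tai [3] proved qualitative universality of neural flows on Hilbert spaces, with leaky ReLU activations, biases and a trainable lifting of the input. Rakotomalala and Zimmer [17] obtained universal approximation by stationary states of layered dissipative neural fields. These results do not apply to (3.1), where the encoding and the diffusion are prescribed and there is no bias.

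For feed-forward ReLU networks whose product of layer norms is at most $M$, Jiao, Wang and Yang [10] proved the upper bound $M^{-r/(J+1)}$ on Hölder balls. At fixed depth they also proved the lower bound $M^{-2r/(J-2r)}$. Yang and Zhou [21] improved the upper bound to $M^{-2r/(J+3-2r)}$. The gain from further layers is examined in [5], and Frobenius norm constraints are treated in [9].

Our estimates are consistent with these, because the Gronwall factor $e^{\Lambda n}$ plays the role of $M$. We claim no improvement for feed-forward networks. Our point is that (3.1) attains the Gronwall factor, with the exact exponent $\Lambda$, despite diffusion and even for bounded or nonsmooth activations.

Several ideas below come from earlier work. Lemma 1 is a version of the ridgelet representation [2, 16, 20] with moment bounds, and its use of the Radon transform for Sobolev functions is as in [15]. Accumulating a shallow network in a spare coordinate, one neuron at a time, appears in [6, 11]. Kidger and Lyons [11] also imitate the identity by working near a point of differentiability. Lemma 7 is a continuous form of the peeling argument of Golowich, Rakhlin and Shamir [7]. The passage from Rademacher complexity to a lower bound for approximation follows [10].

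To our knowledge, the following are new for this model.

(i) Direct and converse estimates in terms of the norm of the weights, with leading constants that agree asymptotically in high dimension.

(ii) Exact representation of sufficiently smooth targets for every admissible activation.

(iii) The dichotomy in the vanishing diffusion limit, including the constant $1/4$.

## 6 Preliminary results

We use two classical facts.

**(P1)** Let $\mathfrak m$ be a finite atomless measure on an interval $D$. Let $\mu\ge0$ be a Borel measure on $\mathbb R^d$ of mass at most $\mathfrak m(D)$. Then some Borel map $D\to\mathbb R^d$ sends $\mathfrak m$ to $\mu$ plus a point mass at the origin. We say that this map *distributes $\mathfrak m$ as $\mu$*. Since $\psi(0)=0$, the extra point mass never contributes below.

**(P2)** (Lyapunov's theorem; see [14].) Given $f_1,\dots,f_l\in L_1(I)$ and a measurable $\theta:I\to[0,1]$, there is a measurable $A\subset I$ with $\int_Af_i=\int_I\theta f_i$ for all $i$.

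A signed measure $\mu$ on $\mathbb R^J\times\mathbb R$ *represents* $F$ on a set if $F(\xi)=\int\psi(a\cdot\xi+b)\,d\mu(a,b)$ there. We write
$$[\mu]_k=\int(1+|a|+|b|)^k\,d|\mu|.$$

**Lemma 1** *Let $R>0$, $k\in\{1,2\}$ and $s>k+(J+1)/2$. Every real $F\in H^s(\mathbb R^J)$ is represented on $\{|\xi|\le R\}$ by a measure with $[\mu]_k\le C\|F\|_{H^s}$.*

*Proof* Steps 1–3 concern functions of one variable. For $N>0$ write $P_N(y)=NP(Ny)$. Suppose that $\mu$ represents $P$ on $\mathbb R$. Then $g*P_N$ is represented on $\mathbb R$ by the image $\mu'$ of $Ng(y)\,dy\,d\mu(a,b)$ under $(y,a,b)\mapsto(Na,b-Nay)$, and
$$[\mu']_k\le N(1+N)^k[\mu]_k\int(1+|y|)^k|g(y)|\,dy,\tag{6.1}$$
provided that the right-hand side is finite.

*Step 1: one Schwartz function.* Since $\psi$ is not a polynomial, the distribution $\hat\psi$ is not supported in $\{0\}$. Hence there is a Schwartz function $\gamma$ with $\hat\gamma\in C_0^\infty(\mathbb R\setminus\{0\})$ and $(\psi*\gamma)(0)\ne0$. Taking its real or imaginary part, we may assume that $\gamma$ is real.

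For $j\in\mathbb Z$, define $\gamma_j$ by $\hat\gamma_j=(i\omega)^j\hat\gamma$, and let $\Phi_j=\psi*\gamma_j$. Then $\Phi_j'=\Phi_{j+1}$. Each $\gamma_j$ has integral zero, so $|\Phi_j|\le L\int|y\gamma_j(y)|\,dy$. Take a real $\theta\in C_0^\infty(1,2)$ with integral $1$, and put
$$\Psi(y)=\int\theta(a)\Phi_0(ay)\,da.$$
Integration by parts gives, for $j,l\ge0$ and $y\ne0$,
$$\Psi^{(j)}(y)=(-y)^{-l}\int\big(a^j\theta(a)\big)^{(l)}\Phi_{j-l}(ay)\,da.$$
Thus $\Psi$ is a real Schwartz function with $\Psi(0)\ne0$. It is represented on $\mathbb R$ by $\theta(a)\gamma(-b)\,da\,db$, whose moments are all finite.

*Step 2: a dyadic block.* Define $P$ by $\hat P(\omega)=\vartheta(\omega)-\vartheta(2\omega)$. The function $|\hat\Psi|$ is even, continuous and not identically zero. By compactness, there are finitely many $N_i>0$ such that $\Sigma(\omega)=\sum_i|\hat\Psi(\omega/N_i)|^2$ is positive for $1/2\le|\omega|\le2$. Then $P=\sum_ig_i*\Psi_{N_i}$, where the real Schwartz functions $g_i$ are given by
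$$\hat g_i(\omega)=\hat P(\omega)\,\overline{\hat\Psi(\omega/N_i)}\,/\,\Sigma(\omega).$$
By (6.1), $P$ is represented on $\mathbb R$ by a measure with finite second moment.

*Step 3: one variable.* Let $f\in H^\sigma(\mathbb R)$ be real, with $\sigma>k+1$, and put $f^\circ(y)=\vartheta(y/R)f(y)$. Since $\widehat{f^\circ}\in L_1$, we have $f^\circ=\sum_{j\in\mathbb Z}f^\circ*P_{2^j}$ uniformly. For $j<0$, (6.1) represents the $j$th term with moment at most $C2^j\|f\|_{H^\sigma}$.

For $j\ge0$, the $j$th term equals $f_j*P_{2^j}$, where
$$\hat f_j(\omega)=\big(\vartheta(2^{-j-1}\omega)-\vartheta(2^{-j+2}\omega)\big)\widehat{f^\circ}(\omega).$$
This function vanishes for $|\omega|\le2^{j-2}$. The Cauchy–Schwarz inequality, Plancherel's theorem and the Leibniz rule give
$$\int(1+|y|)^2|f_j|\,dy\le C\|\hat f_j\|_{H^3}\le C2^{-j\sigma}\sum_{l=0}^3\|y^lf^\circ\|_{H^\sigma}\le C2^{-j\sigma}\|f\|_{H^\sigma}.$$
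By (6.1), the moment of the $j$th term is at most $C2^{j(k+1-\sigma)}\|f\|_{H^\sigma}$. Summing over $j$, we obtain a measure $\mu_f$ that depends linearly on $f$, represents $f$ on $[-R,R]$, and satisfies $[\mu_f]_k\le C\|f\|_{H^\sigma}$.

*Step 4: several variables.* Fourier inversion in polar coordinates gives
$$F(\xi)=\int_{\mathbb S^{J-1}}f_\theta(\theta\cdot\xi)\,d\theta,\qquad f_\theta(y)=\frac1{2(2\pi)^J}\int_{\mathbb R}|\omega|^{J-1}\hat F(\omega\theta)e^{i\omega y}\,d\omega.$$
The functions $f_\theta$ are real. With $\sigma=s-(J-1)/2>k+1$,
$$\int_{\mathbb S^{J-1}}\|f_\theta\|_{H^\sigma}^2\,d\theta=C\int_{\mathbb R^J}(1+|\omega|^2)^\sigma|\omega|^{J-1}|\hat F(\omega)|^2\,d\omega\le C\|F\|_{H^s}^2.$$
The image of $d\mu_{f_\theta}(a,b)\,d\theta$ under $(\theta,a,b)\mapsto(a\theta,b)$ is the required measure. □

Let $\|F\|_{\mathcal B}$ be the infimum of $[\mu]_2$ over the measures that represent $F$ on $K$. Then
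$$\|F\|_{\mathcal B}\le C\|F\|_{H^s}\qquad(s>s_*).\tag{6.2}$$
In general this is Lemma 1 with $k=2$. If $\psi$ is positively homogeneous, use $k=1$ and replace $\mu$ by the image of $(1+|a|+|b|)\mu$ under $(a,b)\mapsto(a,b)/(1+|a|+|b|)$. The new measure represents the same function, and its second moment is at most $4[\mu]_1$.

From now on, let
$$p=2J,\qquad q=4J,\qquad\mathcal M=\{2J,2J+1,\dots,4J+1\}.$$
The mode $p$ will store a constant, and the mode $q$ will store the output. The next lemma makes the nonlinearity act on the mode $q$ in an exactly linear way, at almost the least possible cost.

**Lemma 2** *For every $\eta>0$ there are $z_0>0$ and $\frac1{2J}$-periodic functions $\alpha,\beta\in L_2(I)$ such that $\|\alpha\|\le(1+\eta)/L$ and*
$$\big(\psi(z\alpha+\beta),e_q\big)=z\qquad(|z|\le z_0).$$

*Proof* We have $e_q(x)=e(2Jx)$ with $e=e_2$. It therefore suffices to prove the statement for $e$, without periodicity, and to compose $\alpha,\beta$ with $x\mapsto2Jx\bmod1$. Note that $e>0$ on $(0,\frac12)$ and $e(x+\frac12)=-e(x)$.

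Let $\delta\in(0,1)$. Since $\|\psi'\|_{L_\infty}=L$, mollifying at a suitable Lebesgue point of $\psi'$ gives a probability density $\varrho\in C_0^\infty(\mathbb R)$ such that
$$\tilde\psi(z)=\int\psi(z+b)\varrho(b)\,db\quad\text{satisfies}\quad|\tilde\psi'(0)|>(1-\delta)L.$$
Choose a short interval $D\subset(\frac18,\frac38)$ and a step function $\bar e$ with
$$\bar e(x+\tfrac12)=-\bar e(x),\qquad\bar e=0\text{ on }D,\qquad\|\bar e-e\|<\delta.$$
Put $D'=D+\frac12$. Partition $(0,\frac12)\setminus D$ into finitely many intervals $Q_i$ on which $\bar e$ is constant.

Outside $D\cup D'$, set $\alpha=\bar e/(\tilde\psi'(0)(\bar e,e))$, and let $\alpha_i$ be its value on $Q_i$. This part of $\alpha$ has norm at most $(1+\delta)(1-\delta)^{-2}/L$. On each $Q_i$ and each $Q_i+\frac12$, let $\beta$ distribute $|e|\,dx$ as $(\int_{Q_i}e)\,\varrho(b)\,db$. These intervals contribute
$$\Theta(z)=\sum_i\Big(\int_{Q_i}e\Big)\big(\tilde\psi(\alpha_iz)-\tilde\psi(-\alpha_iz)\big)$$
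to $(\psi(z\alpha+\beta),e)$. The function $\Theta$ is smooth and odd, and $\Theta'(0)=1$.

It remains to produce $z-\Theta(z)$ on $D\cup D'$. This difference vanishes to third order at $0$. Hence
$$H(y)=z_0^{-3}\big(z_0y-\Theta(z_0y)\big)$$
and its first four derivatives are bounded on $[-2,2]$, uniformly in $z_0\in(0,1]$. Apply Lemma 1 in one variable to $\vartheta H$. It gives a measure $\mu=\mu_+-\mu_-$ that represents $H$ on $[-1,1]$, with $[\mu]_2\le C$ uniformly in $z_0$.

For small $z_0$, (P1) allows us to choose $(z_0\alpha,\beta)$ so that it distributes $|e|\,dx$ as $z_0^3\mu_+$ on $D$ and as $z_0^3\mu_-$ on $D'$. For $|z|\le z_0$, these two intervals contribute $z_0^3H(z/z_0)=z-\Theta(z)$, as required.

Since $|e|\ge1$ on $D\cup D'$, we have $\beta\in L_2(I)$ and
$$\int_{D\cup D'}\alpha^2\,dx\le z_0^{-2}z_0^3[\mu]_2\le Cz_0.$$
Choosing first $\delta$ and then $z_0$ small completes the proof. □

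The following growth profile keeps the signal within the linear range of Lemma 2.

**Lemma 3** *Let $0<t_0<t''-t'$, $z_0>0$ and $0<\delta\le1$. Put $G=z_0+\log(1/\delta)/(t''-t'-t_0)$. There is a smooth positive function $Y$ on $[t',t'']$ with*
$$Y(t')\le\delta,\qquad Y(t'')=z_0t_0,\qquad0<Y'\le\min\{z_0,GY\}.$$

*Proof* Let $Y_1(t)=(z_0/G)\log(1+e^{G(t-t''+t_0)})$. The inequalities $y/(1+y)\le\log(1+y)\le y$ give the bounds on the derivative, as well as $Y_1(t')\le\delta$. Also $Y_1(t'')\ge z_0t_0$. Multiply $Y_1$ by $z_0t_0/Y_1(t'')\le1$. □

We next show how to read the input and the constant $1$ from the state. Functions $\zeta_0(t),\dots,\zeta_J(t)\in L_2(I)$, continuous in $t$ and independent of $\xi$, are called *readers* for a solution $u$ on a time interval if
$$(u(t),\zeta_0(t))=1,\qquad(u(t),\zeta_j(t))=\xi_j\quad(1\le j\le J)\tag{6.3}$$
there, for all $\xi\in K$. Put $\ell_m(\xi)=m(u_\xi,e_m)$.

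**Lemma 4** *We have $\ell_p=\ell_q=0$, and $\ell_{2J+1},\dots,\ell_{3J}$ form a basis of the linear forms on $\mathbb R^J$. If $\nu>0$, there is $t_*\in(0,T]$ such that the solution with $w_1=0$ has readers on $(0,t_*]$ in the span of the $e_m$ with $m\in\mathcal M\setminus\{p,q\}$.*

*Proof* Direct integration gives
$$\ell_m(\xi)=\frac{\sqrt2}\pi\sum_{j=1}^J\xi_j\Big(\cos\frac{m\pi(j-1)}J-\cos\frac{m\pi j}J\Big).$$
This expression is even and $2J$-periodic in $m$, and it vanishes at multiples of $2J$. If $\ell_{2J+1},\dots,\ell_{3J}$ vanish at $\xi$, then all sine coefficients of $u_\xi$ vanish, so $\xi=0$. This proves the first assertion.

For $w_1=0$, equation (3.4) gives
$$me^{\lambda_mt}u_m(t)=\ell_m(\xi)+h_m(t),\qquad h_m(t)=m(1,e_m)(\lambda_m+\phi(0))\int_0^te^{\lambda_m\tau}\,d\tau.$$
Let $l=2J+1$ and $l'=4J+1$. Then $\ell_l=\ell_{l'}$ and $l(1,e_l)=l'(1,e_{l'})=2\sqrt2/\pi$. The function $h=h_{l'}-h_l$ satisfies $h(0)=0$ and $h'(0)=2\sqrt2(\lambda_{l'}-\lambda_l)/\pi>0$. Hence $h>0$ on some interval $(0,t_*]$, where we take
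$$\zeta_0(t)=\big(l'e^{\lambda_{l'}t}e_{l'}-le^{\lambda_lt}e_l\big)/h(t).$$
The inner product of $u(t)$ with $me^{\lambda_mt}e_m-h_m(t)\zeta_0(t)$ is $\ell_m(\xi)$. Linear combinations over $2J+1\le m\le3J$ give $\zeta_1,\dots,\zeta_J$. □

Finally, we write into one mode without disturbing the others. Let $k\in\{p,q\}$. Since $|\sin k\pi x|\le k\sin\pi x$ on $I$, the functions $\frac12(\sin\pi x\pm\frac1{4J}\sin k\pi x)$ take values in $[0,1]$. As $1\notin\mathcal M$, (P2) yields sets $A_k^\pm\subset I$ with
$$\int_{A_k^\pm}e_m\,dx=\pm\kappa\,\delta_{km}\quad(m\in\mathcal M),\qquad\kappa=\frac1{8\sqrt2J}.\tag{6.4}$$

**Lemma 5** *Let $\nu\ge0$, $k\in\{p,q\}$ and $0\le t'<t''\le T$. Suppose that $w_1$ is given on $(0,t')$, and let $u^0$ be the solution obtained by continuing it by zero. Assume the following.*

(a) *On $[t',t'']$, $u^0$ has readers of norm at most $M$ in the span of the $e_m$ with $m\in\mathcal M\setminus\{k\}$.*

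(b) *A measure $\mu$ with $[\mu]_2\le\kappa(t''-t')$ represents $H$ on $K$.*

*Then $w_1$ can be continued to $(t',t'')$, with rank at most one and $L_2$ norm at most $M\sqrt{JT}$ there, so that for $\xi\in K$*
$$u_k(t'')=u_k^0(t'')+e^{-\lambda_kt''}H(\xi),\qquad u_m=u_m^0\ \text{ on }[t',t'']\quad(m\in\mathcal M\setminus\{k\}).$$
*If (6.3) holds only up to an error $\delta$, the first identity holds up to an error $L\sqrt J\,[\mu]_2\,\delta$.*

*Proof* The measure $d\mathfrak m=\kappa e^{\lambda_kt}\,dt$ on $(t',t'')$ has mass at least $[\mu]_2$. We can therefore split $(t',t'')$ into intervals $D_\pm$ and choose $(a(t),b(t))$ that distributes $\mathfrak m$ as $\mu_\pm$ on $D_\pm$. For $t\in D_\pm$, set
$$w_1(t,x,y)=\chi_{A_k^\pm}(x)\,\zeta(t,y),\qquad\zeta(t)=b(t)\zeta_0(t)+\sum_ja_j(t)\zeta_j(t).$$
Since $\|\zeta\|\le M\sqrt J(|a|+|b|)$, the squared norm of this kernel is at most $JM^2[\mu]_2/\kappa\le JM^2T$.

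Because $\psi(0)=0$, we have $\psi(Wu)=\chi_{A_k^\pm}\,\psi((u,\zeta))$. By (3.4) and (6.4), the modes in $\mathcal M\setminus\{k\}$ agree with those of $u^0$. Consequently $(u,\zeta)=(u^0,\zeta)$, and
$$e^{\lambda_kt''}\big(u_k(t'')-u_k^0(t'')\big)=\Big(\int_{D_+}-\int_{D_-}\Big)\psi\big((u^0,\zeta)\big)\,d\mathfrak m.$$
Under (6.3) we have $(u^0,\zeta)=a\cdot\xi+b$, so the right-hand side is $H(\xi)$. An error $\delta$ in (6.3) changes the argument of $\psi$ by at most $\sqrt J(|a|+|b|)\delta$, which gives the last assertion. □

## 7 Proof of Theorem 2

The main step is Lemma 6 below. We write a very small multiple of the target into the mode $q$ at bounded cost, and then amplify it linearly.

**Lemma 6** *Let $\nu>0$ and $\eta>0$. There are constants $c_0$ and $C$ with the following property. If $B\ge1$, $\|F\|_K\le1$ and $\|F\|_{\mathcal B}<B$, then there is a kernel $w_1$, of rank at most two at each time, such that*
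$$F(\xi)=\big(c_0e_q,u(T;w_1,\xi)\big)\quad(\xi\in K),\qquad\|w_1\|_{L_2(\mathcal H_T)}\le\frac{(1+\eta)^2}\Lambda\log B+C.$$

*Proof* Take $\alpha,\beta,z_0$ from Lemma 2. Fix $t_0\in(0,1]$ with $3t_0\le t_*$ and $T-4t_0\ge T/(1+\eta)$. The readers of Lemma 4 are bounded on $[t_0,3t_0]$. Let $Y$ and $G$ be given by Lemma 3 on $[3t_0,T]$, with $\delta=\kappa t_0/B$. We define $w_1$ on four consecutive intervals.

On $(0,t_0)$ put $w_1=0$. Since $\ell_p=\ell_q=0$ and $(1,e_p)=(1,e_q)=0$, the modes $p$ and $q$ vanish until they are forced.

On $(t_0,2t_0)$ apply Lemma 5 with $k=p$. For $\mu$ take a small point mass at $(0,b_*)$, where $\psi(b_*)\ne0$. Then $H$ is a constant $c_1\ne0$, independent of $F$ and $B$.

The modes used by the readers have not been disturbed. On $(2t_0,3t_0)$ we may therefore apply Lemma 5 with $k=q$ and $H=Y(3t_0)F$. Condition (b) holds because $Y(3t_0)B\le\kappa t_0$. At $t=3t_0$ we obtain, for $\xi\in K$,
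$$u_p(t)=c_1e^{-\lambda_pt},\qquad u_q(t)=e^{-\lambda_qt}Y(t)F(\xi).\tag{7.1}$$
So far, the norm of $w_1$ is bounded independently of $F$ and $B$.

On $(3t_0,T)$ put
$$w_1(t,x,y)=\frac{Y'(t)}{Y(t)}\alpha(x)e_q(y)+\frac{e^{\lambda_pt}}{c_1}\beta(x)e_p(y).$$
We claim that (7.1) persists up to time $T$. The function $\psi(Wu)$ is $\frac1{2J}$-periodic, whereas $e_p$ changes sign under translation by $\frac1{2J}$. Hence $(\psi(Wu),e_p)=0$, which proves the first identity.

Equation (3.4) for $m=q$ now reads
$$u_q'=-\lambda_qu_q+\Big(\psi\Big(\frac{Y'}Yu_q\,\alpha+\beta\Big),e_q\Big).$$
This is a scalar equation whose right-hand side is Lipschitz in $u_q$. For the function $u_q$ in (7.1), we have $|Y'u_q/Y|\le Y'\le z_0$. By Lemma 2 this function solves the equation, and uniqueness proves the claim.

Thus $F=c_0u_q(T)$ on $K$, with $c_0=e^{\lambda_qT}/(z_0t_0)$. Finally,
$$\|w_1\|_{L_2(\mathcal H_T)}\le\sqrt T\,\|\alpha\|\,G+C\le\frac{(1+\eta)\sqrt T}{L(T-4t_0)}\log B+C,$$
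which gives the stated bound. □

We now prove Theorem 2. Fix $R$ with $K\subset\{|\xi|\le R\}$, and put $\Gamma(\xi)=\vartheta(|\xi|/R)$.

(i) Choose $s>s_*$ and $\eta>0$ with $(1+\eta)^2sc<\Lambda$. We may assume that $M=\|F\|_K>0$. Let $h=e^{-cn}$. Take a finite $h/2$-net in $K$, and let $\pi_h:\mathbb R^J\to K$ assign to each point a nearest point of the net, with ties broken in a fixed order. Put
$$F_h=\Gamma\cdot\big((F\circ\pi_h)*\varrho_h\big),$$
where $\varrho_h$ is the standard mollifier supported in the ball of radius $h/4$.

If $\xi\in K$ and $|y|\le h/4$, then $|\pi_h(\xi+y)-\xi|\le h$. Hence $\|F-F_h\|_K\le\omega_F(h)$. Moreover, $\|F_h\|_K\le M$ and $\|F_h\|_{H^l}\le CMh^{-l}$ for each integer $l\ge0$. Interpolation and (6.2) give $\|F_h/M\|_{\mathcal B}\le Ch^{-s}$. By Lemma 6, $F_h$ is realized on $K$ with
$$\|w_0\|=c_0M,\qquad\|w_1\|_{L_2(\mathcal H_T)}\le\frac{(1+\eta)^2sc}\Lambda\,n+C.$$
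Both norms are at most $n$ when $n$ is large.

(ii) Let $0<r'<r$ and $s>s_*$. For $F\in U^r$, the functions $\Gamma F$ are bounded in $C^r$ and have a common compact support, so they are bounded in $H^{r'}$. For $N\ge1$, define $F_N$ by
$$\hat F_N(\omega)=\vartheta(|\omega|/N)\,\widehat{\Gamma F}(\omega).$$
The corresponding convolution kernel has integral $1$ and vanishing higher moments. Taylor's formula and Plancherel's theorem give
$$\|F-F_N\|_K\le CN^{-r},\qquad\|F_N\|_K\le C,\qquad\|F_N\|_{H^s}\le CN^{s-r'}.$$
By (6.2) and Lemma 6, $F_N$ agrees on $K$ with an element of $\mathscr F(n)$ as soon as
$$n\ge(1+\eta)^2(s-r')\Lambda^{-1}\log N+C.$$
Taking the largest such $N$, we obtain for large $n$
$$\sup_{F\in U^r}E_n(F)\le C\exp\Big(-\frac{r\Lambda n}{(1+\eta)^2(s-r')}\Big).$$
The assertion follows because $\eta$, $s-s_*$ and $r-r'$ can be arbitrarily small.

(iii) Choose $s\in(s_*,r)$. The functions $\Gamma F$ with $F\in U^r$ are bounded in $H^s$, so (6.2) and Lemma 6 apply to them with one value of $B$. □

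## 8 Capacity of the model and the vanishing diffusion limit

### 8.1 Proof of Theorem 3

Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. We use two standard inequalities.

The contraction inequality [19, Lemma 26.9] states that, for an $L$-Lipschitz function $g$ and a bounded set $A\subset\mathbb R^m$,
$$\mathbb E\sup_{a\in A}\sum_i\epsilon_ig(a_i)\le L\,\mathbb E\sup_{a\in A}\sum_i\epsilon_ia_i.$$
Next, suppose that each of $Z_1,\dots,Z_l$ is a function of the signs that changes by at most $2b$ when one sign is reversed. The bounded differences and maximal inequalities [1, Sects. 6.1 and 2.5] give
$$\mathbb E\max_j(Z_j-\mathbb EZ_j)\le b\sqrt{2m\log l}.\tag{8.1}$$

**Lemma 7** *Let $\nu>0$, $n\ge1$, $m\ge2$ and $\xi^1,\dots,\xi^m\in K$. With $C$ independent of $m$ and of the points,*
$$\mathbb E\sup_{f\in\mathscr F(n)}\sum_i\epsilon_if(\xi^i)\le Cn^4e^{\Lambda n}\sqrt{m\log m}.$$

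*Proof* For $\sigma\ge0$, let $\mathcal U(\sigma)$ be the set of tuples $(u^i)_i=(u(t;w_1,\xi^i))_i$ with $\|w_1\|_{L_2(\mathcal H_T)}\le n$, $t\in[0,T]$ and $\rho(t)\le\sigma$. By (3.3), their entries have norm at most $M(\sigma)=Ce^{L\sigma}$. Define
$$X(\sigma)=\sup_{\mathcal U(\sigma)}\Big\|\sum_i\epsilon_iu^i\Big\|,\qquad Z_g(\sigma)=\sup_{\mathcal U(\sigma)}\ \sup_{\|v\|\le1}\sum_i\epsilon_ig\big((v,u^i)\big).$$
Put $\psi^R(z)=\psi(Rz)/R$. Let $Z(\sigma)$ be the supremum of $Z_g(\sigma)$ over $g=\pm\psi^R$ with $1/m\le R\le m^3$. Both $X$ and $Z$ are nonnegative and nondecreasing.

We first bound $Z$ in terms of $X$. For each such $g$, contraction gives $\mathbb EZ_g\le L\,\mathbb EX$. Reversing one sign changes $Z_g$ by at most $2LM(\sigma)$. Also,
$$|\psi^R(z)-\psi^{R'}(z)|\le2L|z|\,|R-R'|/R.$$
Restricting $R$ to multiples of $m^{-2}$ therefore changes $Z$ by at most $2LM(\sigma)$, and leaves at most $2m^5$ functions $g$. By (8.1),
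$$\mathbb EZ(\sigma)\le L\,\mathbb EX(\sigma)+Ce^{L\sigma}\sqrt{m\log m}.\tag{8.2}$$

We next bound $X$ in terms of $Z$. Fix $w_1$ and $t$ as in the definition of $\mathcal U(\sigma)$. For $\tau\le t$, put
$$R(\tau,x)=\|w_1(\tau,x,\cdot)\|,\qquad V(\tau)=\sum_i\epsilon_i\psi\big(W(\tau)u(\tau;w_1,\xi^i)\big).$$
Where $1/m\le R\le m^3$, we have $|V|\le R\,Z(\rho(\tau))$. Elsewhere we use $|V|\le mRLM(\sigma)$, noting that $mR\le1$ if $R<1/m$ and $mR\le R^{4/3}$ if $R>m^3$. Hence
$$|V|\le R\,Z(\rho(\tau))+LM(\sigma)(1+R^{4/3}).$$
Now $\|R(\tau,\cdot)\|=\rho'(\tau)$, and $R^{4/3}$ has norm at most $n^{4/3}$ in $L_{3/2}((0,T)\times I)$. Positivity of $S$, estimate (2.1) and Hölder's inequality in time give
$$\Big\|\int_0^tS(t-\tau)V(\tau)\,d\tau\Big\|\le\int_0^\sigma Z(\sigma')\,d\sigma'+Cn^{4/3}e^{L\sigma}.$$
The other terms of (3.2) contribute at most $\|\sum_i\epsilon_iu_{\xi^i}\|+C|\sum_i\epsilon_i|$. This quantity is independent of $w_1$ and $t$, and its expectation is at most $C\sqrt m$.

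Take the supremum over $w_1$ and $t$, then the expectation, and use (8.2). With $Q=Cn^2\sqrt{m\log m}$, we obtain
$$\mathbb EX(\sigma)\le Qe^{L\sigma}+L\int_0^\sigma\mathbb EX(\sigma')\,d\sigma'.$$
Gronwall's inequality yields $\mathbb EX(\sigma)\le Q(1+L\sigma)e^{L\sigma}$. The lemma follows with $\sigma=\sqrt Tn$, since $\|w_0\|\le n$. □

We now prove Theorem 3. By (3.3), each element of $\mathscr F(n)$ is Lipschitz continuous with constant $ne^{\Lambda n}$. This gives (i).

For (ii), let $N\ge2$ be an integer. Divide a fixed cube in $K$ into $m=N^J$ equal cubes with centers $\xi^i$. Fix a smooth function $\varphi$ with $\varphi(0)=1$ and sufficiently small support. For a constant $c_2>0$ independent of $N$ and of the signs, the functions
$$F_\epsilon(\xi)=c_2N^{-r}\sum_i\epsilon_i\varphi\big(N(\xi-\xi^i)\big)$$
belong to $U^r$ and satisfy $F_\epsilon(\xi^i)=c_2N^{-r}\epsilon_i$.

For any $F_0\in C^r$ and $\delta>0$,
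$$\sup_{f\in\mathscr F(n)}\sum_i\epsilon_if(\xi^i)\ge\sum_i\epsilon_iF_0(\xi^i)+m\delta c_2N^{-r}-mE_n(F_0+\delta F_\epsilon).$$
Taking expectations and using Lemma 7, we find
$$\sup_{F\in F_0+\delta U^r}E_n(F)\ge\delta c_2N^{-r}-Cn^4e^{\Lambda n}N^{-J/2}\sqrt{\log N}.\tag{8.3}$$
Choose $F_0=0$, $\delta=1$ and $N=\lceil\exp((1+\eta)\Lambda n/(J/2-r))\rceil$. For large $n$, the right-hand side is at least $c_2N^{-r}/2$. Since $\eta>0$ is arbitrary, the lower bound follows.

For fixed $n$ and $\delta$, the right-hand side of (8.3) is positive when $N$ is large. Thus the closed set $\{F\in C^r:E_n(F)=0\}$ contains no ball. The union of these sets over integers $n$ is meagre. □

### 8.2 Proof of Theorem 4

In this subsection, constants may depend on $F$ and $\varepsilon$, but not on $\nu$. For the constructions, choose $F_1\in C_0^\infty(\mathbb R^J)$ with $\|F-F_1\|_K<\varepsilon/2$. By (6.2), $\|F_1\|_{\mathcal B}<\infty$. On any fixed time interval, condition (b) of Lemma 5 therefore holds for $H=c_3F_1$ with a small constant $c_3>0$.

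*Proof of* (i). First let $\nu=0$, and put $l=2J+1$. For small $a>0$, let
$$w_1=a\chi_{A_p^-}(x)e_l(y)\ \text{ on }(0,T/4),\qquad w_1=a\chi_{A_p^+}(x)e_l(y)\ \text{ on }(T/4,T/2).$$
By (3.4) and (6.4),
$$u_m(t)=\ell_m(\xi)/m+t\phi(0)(1,e_m)\qquad(m\in\mathcal M\setminus\{p\}).\tag{8.4}$$
As $a\to0$, uniformly on $K$,
$$u_p(T/2)=\kappa\int_0^{T/4}\big[\psi(au_l(t+T/4))-\psi(au_l(t))\big]\,dt=a\,(c_4+o(1)),$$
where $c_4=\kappa\phi'(0)\phi(0)(1,e_l)T^2/16\ne0$.

If $w_1$ is continued by zero, then $u_p$ stays constant and (8.4) remains valid on $[T/2,T]$. Take $\zeta_0=e_p/(ac_4)$, and form $\zeta_1,\dots,\zeta_J$ from it as in Lemma 4. These functions satisfy (6.3) up to an error $o(1)$. Lemma 5 with $k=q$ gives $u_q(T)=c_3F_1+o(1)$ uniformly on $K$. Put $w_0=e_q/c_3$, and fix $a$ so that the output is within $\varepsilon/4$ of $F_1$.

Keep these weights, and let $\nu\to0$. For every $f\in L_2(I)$ we have $\sup_{t\le T}\|S(t)f-f\|\to0$. Subtract the equations (3.2) for $\nu$ and for $0$. Dominated convergence and Gronwall's inequality show that the solutions converge for each $\xi$. By the Lipschitz bound in (3.3), the convergence is uniform on $K$. This proves (i). □

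*Proof of* (ii). Here $\psi=\phi$ and $v_0(t)=1-S(t)1$. For $\nu t\le1$,
$$\|v_0(t)\|^2=\frac8{\pi^2}\sum_{m\text{ odd}}\frac{(1-e^{-\lambda_mt})^2}{m^2}\asymp(\nu t)^{1/2},\tag{8.5}$$
because the terms are comparable to $\min\{(\nu t)^2m^2,m^{-2}\}$. If $E_n(F)\le\varepsilon$, then (3.3) at $\xi=0$ gives
$$|F(0)|-\varepsilon\le Cn\,\nu^{1/4}e^{\Lambda n}.$$
This proves the lower bound.

For the upper bound, we amplify the boundary layer $v_0$ until it supplies a constant of order one. Fix $\eta\in(0,1)$ and $t_0>0$ with $T-4t_0\ge T/(1+\eta)$, and let $t_1=T-2t_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{\chi_{I_j}\}$. Put $f=d^{-1/2}\chi_{(0,d)}$ with $d=\eta/(2J)$. Then
$$\|f\|=1,\qquad\|\Pi f\|^2=\eta/2,\qquad(f,e_p)>0.$$

For small $y\ge0$, let $a(y)$ be the least nonnegative solution of $\phi(a)=y$. By the intermediate value theorem it exists, is nondecreasing in $y$, and satisfies $a(y)\le(1+\eta)y/L_0$. Choose $z_0>0$ so that this holds for $y\le z_0d^{-1/2}$.

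Let $Y$ and $G$ be given by Lemma 3 on $[t_0,t_1]$, with $\delta=\eta\|v_0(t_0)\|$. By (8.5),
$$G\le\frac{1+\eta}{4T}\log\frac1\nu+C.$$
For $t\in[t_0,t_1]$, set
$$v(t)=v_0(t)+\int_{t_0}^tY'(\tau)S(t-\tau)f\,d\tau,\qquad\tilde Y(t)=Y(t)-Y(t_0).$$
Let $v^\perp(t)$ be the component of $v(t)$ orthogonal to $S(t)\mathcal V$.

As $\nu\to0$, the following hold uniformly for $t\in[t_0,t_1]$:

- The projection onto $S(t)\mathcal V$ tends to $\Pi$ in operator norm.
- We have $\|v-v_0-\tilde Yf\|\le o(1)\tilde Y$.
- The function $v_0/\|v_0\|$ tends weakly to zero, by (8.5) and because each sine coefficient of $v_0$ is $O(\nu)$.

Consequently, for small $\nu$,
$$\|v^\perp\|^2=\|v_0\|^2+(1-\eta/2)\tilde Y^2+o(1)\big(\|v_0\|^2+\tilde Y^2\big)\ge(1-\eta)\big(\|v_0\|^2+\tilde Y^2\big).$$
Since $\|v_0(t)\|$ increases with $t$, it follows that
$$Y\le\eta\|v_0\|+\tilde Y\le(1+\eta)(1-\eta)^{-1/2}\|v^\perp\|.$$

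Put $w_1=0$ on $(0,t_0)$, and
$$w_1(t,x,y)=a\big(Y'(t)f(x)\big)\,\frac{v^\perp(t,y)}{\|v^\perp(t)\|^2}\qquad(t_0<t<t_1).$$
For $u(t)=S(t)u_\xi+v(t)$ we have $(u,v^\perp)=\|v^\perp\|^2$, and hence $\phi(Wu)=Y'f$. Thus $u$ is the solution of (3.2) on $[t_0,t_1]$. Moreover,
$$\|w_1(t)\|_{L_2(I\times I)}\le\frac{(1+\eta)Y'}{L_0\|v^\perp\|}\le\frac{(1+\eta)^2}{\sqrt{1-\eta}}\,\frac G{L_0}.$$

If $w_1$ is continued by zero on $[t_1,T]$, the solution is $u^0(t)=S(t)u_\xi+\tilde v(t)$. Here $\tilde v$ is independent of $\xi$ and tends to $z_0t_0f$ uniformly in $t$. In particular, $u_p^0$ and $u_q^0$ are bounded and independent of $\xi$, and $u_p^0$ is bounded away from zero.

Take $\zeta_0=e_p/u_p^0$. The inner product of $u^0$ with $me^{\lambda_mt}(e_m-(\tilde v,e_m)\zeta_0)$ equals $\ell_m(\xi)$. By the first part of Lemma 4, $u^0$ therefore has readers in the span of $e_{2J},\dots,e_{3J}$, bounded uniformly for small $\nu$.

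Apply Lemma 5 on $[t_1,T]$ with $k=q$ and $H=c_3F_1$, and set
$$w_0=\frac{e^{\lambda_qT}}{c_3}\Big(e_q-\frac{u_q^0(T)}{u_p^0(T)}\,e_p\Big).$$
The output equals $F_1$ on $K$. Both $w_0$ and the last piece of $w_1$ have bounded norm. Therefore
$$n_\nu\le\frac{(1+\eta)^3}{\sqrt{1-\eta}}\,\frac{\log(1/\nu)}{4L_0\sqrt T}+C.$$
Letting $\nu\to0$ and then $\eta\to0$ completes the proof. □

## 9 Conclusion

Under the hypotheses of Honda's theorem, the network approximates Hölder functions with weights of logarithmic size, and this order is optimal on Hölder balls of order $r<J/2$. Sufficiently smooth functions are represented exactly. For the usual activations, the behavior as $\nu\to0$ is decided by the value $\phi(0)$.

Some questions remain open. We have not determined the exact constant in (4.1) for fixed $J$. The smoothness threshold for exact representation is located only within the interval $[J/2,s_*]$. Theorem 4 also assumes a nonzero slope of $\phi$ at the origin, which Theorems 2 and 3 do not need.

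## Appendix: Proof of Theorem 1

We have $\|\psi(Wu)-\psi(W\tilde u)\|\le L\rho'\|u-\tilde u\|$ for almost every time. The right-hand side of (3.2) is therefore a contraction with constant $1/2$ on $C([0,T];L_2(I))$ for the norm $\sup_te^{-2L\rho(t)}\|u(t)\|$. This gives existence and uniqueness. The same inequality, together with $\psi(0)=0$, $\|u_\xi\|\le|\xi|$ and Gronwall's inequality, gives (3.3). □
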